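\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\prs}{\mathbf{P}}
\newcommand{\ra}{\twoheadrightarrow}
\newcommand{\first}{\mathrm{first}}
\newcommand{\Lfree}{L_{\mathrm{free}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Verifying Grammar Synthesis by Unfolding Pattern Rule Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Yellin and Weiss extract a context-free grammar from a recurrent neural
network by inferring a \emph{pattern rule set} (PRS) from a sequence of automata
and converting it to a grammar. We give a short proof that the conversion
preserves the language. Applying all rules down to depth $n$ performs $n$
iterations of the grammar's equations, and one induction on $n$ gives both
inclusions.

The conversion theorem is false as printed: we exhibit a PRS whose language is
not context-free, and show that the grammar needs one more kind of production.
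With that production, we prove the equality for every PRS when the generated
automata may be nondeterministic. Under the original deterministic semantics we
prove it whenever rules do not compete for a first letter, and we prove one
inclusion for every PRS. The same construction gives a short proof of the
inference theorem, exactly as originally stated.
\end{abstract}

\section{Introduction}

When Angluin's $L^*$ algorithm \cite{Angluin} is run against a recurrent neural
network (RNN) \cite{WGY}, it proposes a sequence of deterministic finite automata
(DFAs). If the network has learned a nested language, consecutive DFAs often
differ by a small recurring piece. Yellin and Weiss \cite{YW} model this growth
by pattern rule sets, and support their method with two theorems. The
\emph{inference theorem} \cite[Thm.~1]{YW} says that their algorithm recovers a
PRS $\prs$ from a sequence that $\prs$ minimally generates. The \emph{conversion
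theorem} \cite[Thm.~2]{YW} says that the context-free grammar (CFG) $G$ built from
$\prs$ satisfies $L(\prs)=L(G)$.

The conversion theorem has much the longer proof. An accepting path is cut into
pattern instances and projected backwards through the sequence of DFAs. Partial
derivation trees are then built forwards to match these projections, with
separate cases for serial, circular and initial patterns. This argument
addresses $L(\prs)\subseteq L(G)$; the other inclusion is left to the reader.

\paragraph{Goal of this paper}
Our aim is a short and complete proof of the conversion theorem. Its printed
statement cannot be proved, for two reasons. First, a PRS refuses any step that
would destroy determinism, and the grammar does not take this into account. We
show that such refusals can make $L(\prs)$ non-context-free, so no choice of
grammar avoids a hypothesis. Second, the grammar can miss words unless it has
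certain \emph{bypass} productions. With these included, we determine $L(G)$ for
\emph{every} PRS: it is the language generated when the determinism test is
waived. So the printed equality holds exactly when that test loses no words.

\paragraph{Our approach}
We do not follow individual words through individual rule applications. We apply
all rules down to depth $n$ at once. The resulting \emph{unfoldings} have a
one-line recursive definition, and every generated automaton lies inside one of
them. On languages the recursion reads $K^{n+1}=\Phi(K^n)$, while the productions
of $G$ read $Y=\Phi(Y)$ for the same map $\Phi$. As $\Phi$ builds words out of
strictly shorter words, $K^n$ and $Y$ agree up to length $n$.

\paragraph{Contributions}
\begin{itemize}
\item A proof of both inclusions of the corrected conversion theorem, with no
projection of paths and no manipulation of derivation trees. It also covers the
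more general conversion that \cite[App.~C.1]{YW} gives without proof.
\item Two counterexamples showing why the statement needs correcting.
\item A short proof of the inference theorem, with uniqueness of minimal
generators as a corollary.
\end{itemize}
Sections \ref{sec:defs}--\ref{sec:prs} recall the model and introduce unfoldings.
Sections \ref{sec:infer} and \ref{sec:cfg} state the two theorems, numbered as in
\cite{YW}. Sections \ref{sec:related} and \ref{sec:future} discuss earlier work and
open questions. The proofs are in the appendices and use no result of \cite{YW}.
The whole proof of the conversion theorem is Appendix \ref{app:unfold} together
with the three steps that open Appendix \ref{app:cfg}.

\section{Definitions and Notations}\label{sec:defs}

An \emph{automaton} $A$ is a finite directed multigraph whose transitions are
labelled by letters of $\Sigma$, with an initial state and one accepting state,
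its \emph{exit}. All other states are \emph{interior}. Its language is $L(A)$, and
$\first(A)$ is the set of labels of transitions leaving its initial state. It is
\emph{deterministic} if no two transitions leaving the same state have the same
label.

A \emph{subautomaton} of $B$ is a subgraph $A$ with the same initial and exit
states. Then $L(A)\subseteq L(B)$, and $A$ is deterministic if $B$ is.

\section{Patterns}\label{sec:patterns}

\begin{definition}[Blocks and Patterns]
A \emph{block} is an automaton with at least one transition, in which every state
lies on an accepting path, and which is either
\begin{itemize}
\item \emph{circular}: its initial state is its exit, or
\item \emph{non-circular}: no transition enters its initial state or leaves its exit.
\end{itemize}
A \emph{pattern} is a deterministic block $p$, up to isomorphism. We write
$L_p=L(p)$.
\end{definition}
These are the patterns of \cite{YW}.\footnote{There, too, patterns have no sink
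states and are not null. The absence of unreachable states is implicit, since an
instance is identified by its initial state.}
A non-circular block rejects $\eps$, and a circular block $W$ has $L(W)=L(W)^*$.

\subsection{Pattern Composition}

Let $U,V$ be disjoint non-circular blocks. The \emph{serial composite} $U\circ V$
merges the exit of $U$ with the initial state of $V$. The merged state is the
\emph{join state}. The \emph{circular composite} $U\circ_c V$ also merges the exit
of $V$ with the initial state of $U$. We write $\odot$ for either operation.

To \emph{graft} a block $W$ at a state $q$, take a fresh copy of $W$ and merge its
initial state with $q$. A non-circular $W$ is grafted only at the join state of a
serial composite $U\circ V$. In that case, for each transition $(q,\sigma,q')$ of
$V$, we also add a \emph{connecting transition} labelled $\sigma$ from the exit of
$W$ to $q'$. A composite with blocks grafted at its join state is again a block.

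\section{Pattern Rule Sets}\label{sec:prs}

\begin{definition}[PRS \cite{YW}]
A PRS $\prs=\langle\Sigma,P,P_c,R\rangle$ has a finite set $P$ of patterns over
$\Sigma$ and a set $P_c\subseteq P$ of \emph{composite} patterns, each with exactly
one factorization $p=p_1\odot p_2$ over $P$. The rules in $R$ have the following
forms, where $p\in P_c$ and $r\in P$:
\begin{enumerate}
\item[(1)] $\bot\ra r$;
\item[(2)] $p\ra_c r$, with $r$ circular;
\item[(3)] $p\ra_s r$, with $p$ and $r$ non-circular.
\end{enumerate}
\end{definition}
We omit the factors $p_1,p_2$ from the notation for rules, as $p$ determines them.
Let $I$ be the set of right-hand sides of rules of type (1), and $I_c$ the set of
its circular members. Let $R_c(p)$ and $R_s(p)$ be the sets of right-hand sides of
the rules for $p$ of types (2) and (3), and let $R(p)$ be their union. We call $p$
\emph{active} if $R(p)\neq\emptyset$.

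\begin{definition}[Derivations \cite{YW}]
A \emph{derivation} builds a sequence of automata in which certain copies of
patterns are \emph{enabled instances}. It starts from one enabled instance of a
pattern in $I$. Each step does one of the following.
\begin{itemize}
\item It grafts some $r\in I_c$ at the initial state and enables the new instance.
\item It picks an enabled instance $\hat p=\hat p_1\odot\hat p_2$ of a pattern $p$,
grafts some $r\in R(p)$ at its join state, and enables $\hat p_1$, $\hat p_2$ and the
new instance $\hat r$. These are \emph{children} of $\hat p$.
\end{itemize}
Each step must pass the \emph{determinism test}: no letter of $\first(r)$ may
already label a transition leaving the state where $r$ is grafted. The language
$L(\prs)$ is the union of the languages of all automata so generated.
\end{definition}
The test says exactly that the new automaton is again deterministic. In \cite{YW}
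only composite instances are recorded as enabled, which makes no difference
because no rule applies to the others.

A \emph{free derivation} waives the test. It asks only that no rule of type (1) be
used twice, and that no other rule be used twice at the same instance. Free
derivations define a language $\Lfree(\prs)$. A repeated use would fail the test,
so every derivation is free and
\begin{equation}\label{eq:free}
L(\prs)\subseteq\Lfree(\prs).
\end{equation}

\begin{definition}[Conflict-free PRS]
A PRS is \emph{conflict-free} if, for each active $p$, the sets $\first(p_2)$ and
$\first(r)$, $r\in R(p)$, are pairwise disjoint, and if
$\first(r)\cap\first(s)=\emptyset$ for all distinct $r\in I$ and $s\in I_c$.
\end{definition}

\subsection{Unfoldings}

\begin{definition}[Unfoldings]\label{def:unfold}
Let $p[n]=p$ if $n=0$ or $p$ is inactive. For active $p=p_1\odot p_2$, let
\[
p[n+1]\;=\;p_1[n]\odot p_2[n]\ \text{ with every $r[n]$, $r\in R(p)$, grafted at the join state.}
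\]
For $r\in I$, let $U_n(r)$ be $r[n]$ with every $s[n]$, $s\in I_c\setminus\{r\}$,
grafted at its initial state.
\end{definition}
Each $p[n]$ is a block, and is circular exactly when $p$ is.

\begin{lemma}\label{lem:unfold}
Every $U_n(r)$ is freely generated, and every freely generated automaton is a
subautomaton of some $U_n(r)$. If $\prs$ is conflict-free, then every free
derivation is a derivation.
\end{lemma}
See Appendix \ref{app:unfold} for the proof.

\subsection{Examples}

The two running examples of \cite{YW} are both conflict-free.

\emph{Example 1.} Let $p=a\circ b$, with rules $\bot\ra p$ and $p\ra_s p$. Then
$U_n(p)$ accepts $\{a^jb^j:1\le j\le n+1\}$.

\emph{Example 2.} For each pair of brackets take the circular composite of the
opening and the closing bracket. Include $\bot\ra p$ and $p\ra_c r$ for all such
composites $p,r$. Then $U_n(p)$ accepts the Dyck words of nesting depth at most
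$n+1$.

\section{PRS Inference Algorithm}\label{sec:infer}

The algorithm of \cite{YW} receives DFAs $A_1,\dots,A_m$. Following \cite{YW}, in
its input the exits of non-circular patterns grafted at the same state are
merged. These exits have the same outgoing transitions and are interior to no
instance, so merging them affects neither the language nor later steps.

The algorithm records the rule $\bot\ra A_1$ and marks $A_1$ as an instance. It
then treats each pair $A_i,A_{i+1}$ as follows.
\begin{enumerate}
\item \emph{Find the new instance.} Locate $A_i$ inside $A_{i+1}$ by traversing both
from their initial states, and call everything else \emph{new}. Let $q$ be the old
state with new outgoing transitions. If a new transition enters $q$, put $x=q$.
Otherwise let $x$ be the new state with a transition to an old state or, if there
is none, the old state entered by a new transition. The instance $\hat r$ has
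initial state $q$ and exit $x$. It consists of these, the new states, and the new
transitions among them.
\item \emph{Find its parent.} If $q$ is the initial state, record $\bot\ra r$ and
mark $\hat r$. Otherwise look for a marked instance $\hat p$, known to be
composite, with join state $q$. Failing that, take the marked instance $\hat p$,
not known to be composite, to which $q$ is interior. Cut $\hat p$ at $q$ into
$\hat p_1,\hat p_2$, record $p$ as composite, and mark $\hat p_1,\hat p_2,\hat r$.
Record $p\ra_c r$ if $r$ is circular and $p\ra_s r$ if not.
\end{enumerate}
The output consists of the recorded rules and composites, the patterns of the
marked instances, and the letters these use.

\subsection{Correctness}

A PRS is a \emph{minimal generator} of $A_1,\dots,A_m$ if it has a derivation
producing this sequence, ceases to have one when any rule is deleted, and ceases
to be a PRS when any element of $\Sigma$, $P$ or $P_c$ is deleted.

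\begin{theorem}\label{thm:infer}
If $\prs$ is a minimal generator of $A_1,\dots,A_m$, then the algorithm outputs
$\prs$. In particular, a sequence has at most one minimal generator.
\end{theorem}
See Appendix \ref{app:infer} for the proof.

\section{Converting a PRS to a CFG}\label{sec:cfg}

\paragraph{A restriction}
The conversion in \cite[Sect.~6]{YW} assumes that no pattern has rules of both
types (2) and (3), and that $I_c=I$ or $I_c=\emptyset$. We assume the same here, and
lift the assumption in Appendix \ref{app:unrestricted}.

\paragraph{The grammar}
For each $p\in P$ take a CFG $G_p$ for $L_p$ whose start symbol $Z_p$ occurs on no
right-hand side, with disjoint non-terminals for different $p$. The grammar $G$
has start symbol $S$, all productions of the $G_p$, and the following ones:
\[
\begin{array}{l@{\qquad}l}
\bot\ra r,\ r\text{ non-circular} & S::=Z_r\\
\bot\ra r,\ r\text{ circular} & S::=C_S,\quad C_S::=C_SC_S\mid Z_r\\
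p\ra_c r & Z_p::=Z_{p_1}C_pZ_{p_2},\quad C_p::=C_pC_p\mid Z_r\\
p\ra_s r & Z_p::=Z_{p_1}Z_rZ_{p_2}\mid Z_{p_1}Z_{p_2}.
\end{array}
\]
Only the last production, the \emph{bypass} $Z_p::=Z_{p_1}Z_{p_2}$, is not listed in
\cite{YW}. Since $L_p=L_{p_1}L_{p_2}$, one may view it as part of a grammar for $L_p$
that shares non-terminals with $G_{p_1}$ and $G_{p_2}$. When $p_1$ and $p_2$ are
inactive, as in Example 1, it derives only $L_p$ and can be dropped.

\begin{theorem}\label{thm:cfg}
The grammar $G$ satisfies $L(\prs)\subseteq\Lfree(\prs)=L(G)$. If $\prs$ is
conflict-free, then $L(\prs)=L(G)$.
\end{theorem}

Neither departure from the printed statement can simply be omitted.

\begin{proposition}\label{prop:counter}
Among the PRSs obeying the restriction there are
\begin{enumerate}
\item[(a)] one whose language is not context-free, and
\item[(b)] a conflict-free one for which $L(\prs)\not\subseteq L(G)$ once the bypasses
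are deleted.
\end{enumerate}
\end{proposition}
See Appendix \ref{app:cfg} for both proofs.

\section{Related work}\label{sec:related}

\paragraph{Pattern rule sets.}
The model and both algorithms are due to Yellin and Weiss \cite{YW}. We know of no
other proof of their theorems, and of no earlier correction. They describe
informally how a path crosses a join state \cite[App.~C.1]{YW}, and our expression
$W_p$ below formalizes that description. They also point out that the
determinism test blocks rules in a PRS intended for palindromes
\cite[App.~C.3]{YW}, though their conversion theorem makes no exception for this.
Identifying a parent by its join state is their idea. Our Lemma \ref{lem:join}
replaces the case analysis over pairs of instances by which they justify it
\cite[App.~A]{YW}.

\paragraph{Equations and unfoldings.}
The tools we use are classical. Solving the equations of a grammar by iteration
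goes back to Ginsburg and Rice \cite{GR} and to Chomsky and Sch\"utzenberger
\cite{CS}, and our induction on length is the usual argument that a proper system
has a unique solution. Rewriting all sites of a graph in parallel is how
deterministic graph grammars operate \cite{Caucal}. Bounding the depth of
recursion is a standard way to approximate a CFG by automata \cite{Nederhof}.
What we add is the observation that PRS derivations fit this scheme.

\paragraph{Other ways to learn nested languages.}
Later work extracts visibly pushdown grammars from neural networks through tree
automata \cite{Barbot,SY}, or learns visibly pushdown automata from samples
\cite{MB}. These methods do not rest on the conversion studied here.

\section{Future Directions}\label{sec:future}

Conflict-freeness can be read off the rules, so an extraction tool can test it
before it reports a grammar. It is sufficient for $L(\prs)=L(G)$, and we do not
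claim that it is necessary. We leave open whether this equality is decidable for
PRSs with conflicts, and which class of languages such PRSs generate.

\appendix

\section{Unfoldings and Generated Automata}\label{app:unfold}

\noindent\textbf{Lemma \ref{lem:unfold}.}
\emph{Every $U_n(r)$ is freely generated, and every freely generated automaton is
a subautomaton of some $U_n(r)$. If $\prs$ is conflict-free, then every free
derivation is a derivation.}

\begin{proof}
For active $p$, the transitions leaving the initial state of $p[n+1]$ are those
leaving the initial state of $p_1[n]$. So, by induction on $n$,
\begin{equation}\label{eq:first}
\text{$p[n]$ contains $p$ and has the same transitions leaving its initial state.}
\end{equation}

Give depth $0$ to the instances placed by rules of type (1), and depth $d+1$ to the
children of an instance of depth $d$. A step at $\hat p$ adds a fresh copy of a
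pattern and, possibly, connecting transitions copied from $\hat p_2$. What it adds
depends only on $\hat p$ and the rule. Hence the outcome of a free derivation
depends only on its starting pattern and its set of steps.

We claim that applying every rule at every instance of depth less than $n$ turns
a depth-$0$ instance of $p$ into $p[n]$. This is clear if $n=0$ or $p$ is inactive.
For $n+1$ and active $p$, the steps at depth $0$ graft each $r\in R(p)$ onto
$p_1\odot p_2$. By induction, the remaining steps grow each child $c$ into $c[n]$,
using fresh states for each. By \eqref{eq:first}, the connecting transitions
copied from $p_2$ are exactly those that $p_2[n]$ requires. So the result is
$p[n+1]$.

Thus $U_n(r)$ results from $r$ by taking all steps of type (1) and all steps at
depth less than $n$. Any free derivation from $r$ takes a subset of these steps
once $n$ is large. This proves the first sentence.

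Now let $\prs$ be conflict-free. In Definition \ref{def:unfold}, the only state of
$p[n+1]$ that receives outgoing transitions from two different parts is the join
state. The only such state in the construction of $U_n(r)$ is the initial state.
By \eqref{eq:first} and conflict-freeness, the parts use disjoint letters there.
By induction all unfoldings are deterministic, and hence so are all freely
generated automata. Every free step therefore passes the test. \qed
\end{proof}

\section{Correctness of the Inference Algorithm}\label{app:infer}

\begin{lemma}\label{lem:join}
The join state of an enabled instance $\hat p$ is not the initial state of the
automaton, and is interior to no enabled instance except $\hat p$ and its
ancestors.
\end{lemma}

\begin{proof}
Extend the derivation freely to some $U_n(r)$ as in Appendix \ref{app:unfold}. Each
instance grows into a block whose interior contains its own. By Definition
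\ref{def:unfold}, the blocks of the children of an instance have disjoint
interiors, which lie in the interior of the parent's block and avoid the parent's
join state. The blocks of depth $0$ have disjoint interiors that avoid the initial
state. So the join state of $\hat p$ is not the initial state, and is interior
neither to a descendant of $\hat p$ nor to an instance on another branch. \qed
\end{proof}

\noindent\textbf{Theorem \ref{thm:infer}.}
\emph{If $\prs$ is a minimal generator of $A_1,\dots,A_m$, then the algorithm
outputs $\prs$. In particular, a sequence has at most one minimal generator.}

\begin{proof}
Fix a derivation of the sequence in $\prs$. We show by induction that after
reading $A_i$ the algorithm has marked exactly the enabled instances, and has
recorded exactly the rules used so far and the factorizations of their left-hand
sides. This holds for $i=1$. Suppose the next step grafts $\hat r$ at $q$.

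As $A_i$ is a subautomaton of the deterministic $A_{i+1}$ and all its states are
reachable, the traversal locates it. The only old state with new outgoing
transitions is $q$. Connecting transitions lead to old states other than $q$, so a
new transition enters $q$ exactly when $r$ is circular. If $r$ is the first
non-circular pattern grafted at $q$, its exit is the only new state with a
transition to an old one. If it is a later one, its merged exit is the only old
state entered by a new transition; here, as in \cite{YW}, the algorithm uses its
record of the earlier graft to go directly to this last alternative. So it finds
$\hat r$.

By Lemma \ref{lem:join}, $q$ is the initial state exactly when the rule has type
(1), and this case is recorded correctly. Otherwise $q$ is the join state of the
parent $\hat p$. By the lemma, any other marked instance with $q$ in its interior
is a proper ancestor of $\hat p$. A rule has already been applied at that
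ancestor, so it is known to be composite. Its join state is not interior to
$\hat p$, again by the lemma, and so is not $q$. Neither search can therefore return
anything but $\hat p$. The first returns it if $p$ is known to be composite, and
the second does otherwise. Cutting at $q$ recovers the factors, since $\hat p_1$
consists of the transitions of $\hat p$ reachable from its initial state without
leaving $q$. This completes the induction.

By minimality, every rule of $\prs$ is used in the derivation, and every member
of $P_c$ is a left-hand side. Likewise every member of $P$ is a side of a rule or a
factor of a left-hand side, and every letter occurs in a pattern. So the output
is $\prs$. It depends only on the sequence, which gives uniqueness. \qed
\end{proof}

\section{The Language of a PRS}\label{app:cfg}

\noindent\textbf{Theorem \ref{thm:cfg}.}
\emph{The grammar $G$ satisfies $L(\prs)\subseteq\Lfree(\prs)=L(G)$. If $\prs$ is
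conflict-free, then $L(\prs)=L(G)$.}

\begin{proof}
For a family $K=(K_p)_{p\in P}$ of languages and an active $p$, put
\[
W_p(K)=K_{p_1}\cdot\Big(\bigcup_{r\in R_c(p)}K_r\Big)^{*}\cdot
       \Big(\{\eps\}\cup\bigcup_{r\in R_s(p)}K_r\Big)\cdot K_{p_2}.
\]
Define the monotone maps
\[
\Phi(K)_p=\begin{cases}
L_p & p\text{ inactive,}\\
W_p(K) & p\text{ active, non-circular,}\\
W_p(K)^* & p\text{ active, circular,}
\end{cases}
\qquad
\Psi(K)=\Big(\bigcup_{s\in I_c}K_s\Big)^{*}\cdot\bigcup_{r\in I}K_r .
\]

\emph{Step 1: the automata.} Let $K^n_p=L(p[n])$. For active non-circular $p$, an
accepting path of $p[n+1]$ crosses $p_1[n]$ and then loops through the circular
grafts any number of times. It may next cross one non-circular graft. Finally it
crosses $p_2[n]$, with a connecting transition in place of the first transition if
it took such a graft. The labels of these paths form $W_p(K^n)$. For circular $p$,
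the same describes a path between consecutive visits to the initial state. So
$K^{n+1}=\Phi(K^n)$.

An accepting path of $U_n(r)$ loops through the blocks $s[n]$, $s\in I_c$, and then
crosses $r[n]$. Hence Lemma \ref{lem:unfold} gives
$\Lfree(\prs)=\bigcup_n\Psi(K^n)$.

\smallskip
\emph{Step 2: the grammar.} Let $X_p\supseteq L_p$ be the language derived from
$Z_p$ in $G$. Put $Y_p=X_p^*$ for circular $p$ and $Y_p=X_p$ otherwise. A circular $r$
has $\eps\in X_r$, so $C_p$ derives
$(\bigcup_{r\in R_c(p)}X_r)^+=(\bigcup_{r\in R_c(p)}Y_r)^*$, and similarly for
$C_S$. The productions for $S$ therefore say that $L(G)=\Psi(Y)$. Those for $Z_p$
say that
\[
X_p=L_p\quad(p\text{ inactive}),\qquad X_p=L_p\cup W_p(Y)\quad(p\text{ active}).
\]
For active $p$ we have $L_{p_1}L_{p_2}\subseteq W_p(Y)$. If $p$ is non-circular, then
$L_p=L_{p_1}L_{p_2}$, so $Y_p=W_p(Y)$. If it is circular, then
$L_p=(L_{p_1}L_{p_2})^*$, so $Y_p=W_p(Y)^*$. Thus $Y=\Phi(Y)$.

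If $p$ is non-circular then $\eps\notin Y_p$. This follows by induction on the size
of $p$, since either $Y_p=L_p$ or $Y_p\subseteq Y_{p_1}\Sigma^*$.

\smallskip
\emph{Step 3: comparison.} We claim that, for all $n$ and $p$,
\[
K^n_p\subseteq Y_p,\quad\text{and $K^n_p$ contains every word of $Y_p$ of length at most $n$.}
\]
For $n=0$ we have $K^0_p=L_p\subseteq Y_p$, and if $\eps\in Y_p$ then $p$ is circular,
so $\eps\in L_p$. Assume the claim for $n$. Then
$K^{n+1}=\Phi(K^n)\subseteq\Phi(Y)=Y$, with equality at inactive $p$. For active $p$,
a word of $W_p(Y)$ is a product of factors from the languages $Y_r$, and its first
and last factors are non-empty because $p_1,p_2$ are non-circular. If the word has
length at most $n+1$, every factor has length at most $n$, so the word lies in
$W_p(K^n)$. The same then holds for $W_p(Y)^*$ and $W_p(K^n)^*$. This proves the
claim.

Consequently $\Psi(K^n)$ is contained in $\Psi(Y)$ and includes all its words of
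length at most $n$. So
\[
\Lfree(\prs)=\bigcup_n\Psi(K^n)=\Psi(Y)=L(G).
\]
The remaining assertions are \eqref{eq:free} and the last sentence of Lemma
\ref{lem:unfold}. \qed
\end{proof}

\subsection{Lifting the restriction}\label{app:unrestricted}

Only Step 2 used the restriction of Section \ref{sec:cfg}. For a general PRS,
\cite[App.~C.1]{YW} adds to the $G_p$ the productions
\begin{align*}
S&::=E_S\mid C_SE_S, & E_S&::=Z_r, & C_S&::=C_SC_S\mid Z_s
\intertext{for $r\in I$ and $s\in I_c$, and, for active $p$, $r\in R(p)$ and $s\in R_c(p)$,}
Z_p&::=Z_{p_1}E_pZ_{p_2}\mid Z_{p_1}C_pE_pZ_{p_2}, & E_p&::=Z_r, & C_p&::=C_pC_p\mid Z_s.
\end{align*}
Add the bypasses as before. The words derived between $Z_{p_1}$ and $Z_{p_2}$ are
then $\eps$ and those of $(\bigcup_{s\in R_c(p)}X_s)^*\bigcup_{r\in R(p)}X_r$. Since
$\eps\in X_s$ for circular $s$, these form exactly the product of the two middle
factors of $W_p(Y)$. In the same way $S$ derives $\Psi(Y)$. So Step 2 holds, and
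Theorem \ref{thm:cfg} is true for this grammar and every PRS.

\subsection{Why the printed statement fails}

We prove Proposition \ref{prop:counter}. A word stands for the path pattern that
accepts it, and $P$ consists of the patterns named in each example.

\begin{proof}
(a) Take the composites $p=a\circ b$ and $t=p\circ_c d$, the one-state pattern
$\ell$ with a loop labelled $e$, and the rules
\[
\bot\ra t,\qquad t\ra_c\ell,\qquad p\ra_s p,\qquad p\ra_s ac .
\]
The only possible first step grafts $\ell$ and enables $p$. From then on the
automaton accepts $(Ke^*d)^*$, where $K$ is the language of the block grown from
$p$. Both $p$ and $ac$ begin with $a$, so each instance of $p$ admits at most one
graft. The instances of $p$ therefore form a chain, and $ac$ can be grafted only at
the last of them. If it is grafted at the $n$th, then $a^{n+1}cb^n$ is the only word
of $K$ containing $c$. If it is not grafted, $K$ has no such word. Hence
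\[
L(\prs)\cap(a^*cb^*d)^2=\{a^{n+1}cb^nd\,a^{n+1}cb^nd: n\ge1\}.
\]
This language violates the pumping lemma for context-free languages \cite{BPS}.
Indeed, the pumped factors can contain neither $c$ nor $d$, and for large $n$ they
miss one of the four runs, whose length determines the whole word. Context-free
languages are closed under intersection with regular ones \cite{BPS}, so
$L(\prs)$ is not context-free.

(b) Take the composites $u=a\circ b$ and $p=u\circ c$, and the conflict-free rules
\[
\bot\ra p,\qquad p\ra_s x,\qquad u\ra_s y .
\]
Applying them in this order gives an automaton accepting
$\{abc,abxc,aybc,aybxc\}$. Without bypasses, the only production introducing $Z_u$
is $Z_p::=Z_uZ_xZ_c$. Every derived word containing $y$ then contains $x$, so $aybc$
is not derived. \qed
\end{proof}

\end{document}
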